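# GOLAY-TYPE SEQUENCES FOR WAVELET-SPARSE FOURIER AND HADAMARD COMPRESSIVE IMAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Golay modulation is known to give the Fourier and Hadamard transforms bounded coherence with the DCT and the Haar basis. This paper treats general compactly supported orthonormal multiresolution wavelets, periodized to length $N=2^n$. Golay sequences with the natural digit order give coherence at most $11\sqrt{2\nu-1}$ with every Daubechies basis having $\nu$ vanishing moments. They do not suit all wavelets: for an explicit four-tap filter, the Rudin–Shapiro sequence gives coherence at least $cN^{1/40}$. We then prove that a single binary sequence exists for which the Hadamard transform has the optimal Haar coherence $\sqrt2$, and coherence bounded in $N$ with every such wavelet. The bound depends on the wavelet. For the Fourier transform we obtain bounded coherence with the (block) DCT and the wavelets, using a sequence that depends on a lower bound for their regularity. Every wavelet has positive regularity, so none is excluded.

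***Index Terms*—** Compressed sensing, coherence, Golay sequence, Hadamard matrix, Fourier transform, wavelets.

## 1. INTRODUCTION

A compressive imaging system acquires $M<N$ measurements $\mathbf y=\mathbf\Phi\mathbf x+\mathbf e$ of a signal that is nearly $K$-sparse under an orthonormal transform $\mathbf\Psi$. Subsampled Fourier and Hadamard operators are fast, but they are coherent with wavelets. A standard remedy is to multiply the signal by a fixed sequence of signs before sampling.

Gan, Liu and Shen [1] proposed Golay sequences for this purpose. They obtained coherence at most $2$ for the DCT. For the natural digit order, they also stated the bounds $2$ for the block DCT and $\sqrt2$ for the Haar basis. Their evidence for Daubechies wavelets was numerical, and they left other digit orders undecided. Zhang, Gan, Sun and Ling [2] proved the Fourier–Haar bound and posed the design of modulations for other bases as an open problem.

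In this paper we address that problem for compactly supported orthonormal multiresolution wavelets with periodic boundary conditions.

- The naturally ordered Golay sequences work for all Daubechies wavelets, with an explicit constant (Theorem 1).
- For Hadamard imaging, one binary sequence works for all wavelets, with no smoothness assumption (Theorem 2).
- For each $0<\sigma<1$, one binary sequence works for both transforms, the (block) DCT and all wavelets of regularity exponent greater than $\sigma$ (Theorem 3).

The sequences in Theorems 2 and 3 generalize the Rudin–Shapiro sequence. They are found by a selection argument rather than in closed form, and need not be Golay sequences.

Section 2 reviews coherence-based guarantees. Section 3 contains the constructions and their analysis. Section 4 gives two counterexamples for ordinary Golay sequences, and Section 5 concludes.

*Notations:* Throughout, $N=2^n$ with $n\ge1$, and $x_0,x_1,\dots$ are the binary digits of an integer $x\ge0$. The Fourier matrix $\mathbf F$ and the Walsh–Hadamard matrix $\mathbf W$ have unimodular entries, and $\mathbf T$ denotes either. The orthonormal Haar matrix is $\mathbf H$. The largest modulus of an entry of $\mathbf A$ is $\mu(\mathbf A)$. We write $\langle u,f\rangle=\sum_xu(x)f(x)$, and $\|\cdot\|$ is the Euclidean norm. A finite sequence is identified with its generating polynomial.

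## 2. REVIEW

We consider the sampling operator
$$\mathbf\Phi=M^{-1/2}\mathbf{RTD},\qquad \mathbf D=\operatorname{diag}(d(0),\dots,d(N-1)),$$
where $\mathbf R$ selects random rows and $d(x)=\pm1$.

Suppose that $\mu(\mathbf{TD\Psi}^T)=O(1)$, a property called *maximal incoherence* in [1]. Then, with high probability, $O(K\log N)$ rows recover a given $K$-sparse signal by $\ell_1$ minimization [3], and $O(K\log^2K\log N)$ rows give the restricted isometry property of order $K$ [4]. The bounded-coherence results below therefore carry these guarantees.

Independent random signs give $\mu=O(\sqrt{\log N})$ for any fixed basis [5]. This cannot be improved even for the Haar basis, because a random sequence is, with high probability, constant on some dyadic interval of length comparable to $\log N$. Bounded coherence thus requires a structured sequence.

## 3. GOLAY-TYPE SEQUENCES FOR WAVELET IMAGING

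### 3.1. Golay Sequences and Dyadic Sums

For a dyadic interval $I$ of nonnegative integers, let $e_I=|I|^{-1/2}\mathbf 1_I$. If $|I|\ge2$, let $\eta_I$ be $e_I$ with the sign reversed on the right half. Put
$$\beta(u)=\sup_I\max\{|\langle u,e_I\rangle|,\ |\langle u,\eta_I\rangle|\}.$$
For a matrix, $\beta$ is the maximum over its rows. If $I$ is a half of $I'$, then $e_I=(e_{I'}\pm\eta_{I'})/\sqrt2$. Induction from the largest interval gives
$$\mu(\mathbf{UH}^T)\le\beta(\mathbf U)\le(1+\sqrt2)\,\mu(\mathbf{UH}^T).\tag{1}$$

The Golay sequences of [1, 6] are
$$d(x)=(-1)^{\sum_{i=0}^{n-2}x_{\pi(i)}x_{\pi(i+1)}+\lambda(x)},\tag{2}$$
where $\pi$ permutes $\{0,\dots,n-1\}$ and $\lambda$ is an affine function of the digits. The Rudin–Shapiro sequence has $\pi=\mathrm{id}$ and $\lambda=0$.

Delete the vertices $\ge l$ from the path $\pi(0),\dots,\pi(n-1)$. Let $c_l$ be the number of remaining subpaths, and $o_l$ the number of these with an odd number of vertices. Set $c(\pi)=\max_lc_l$ and $o(\pi)=\max_lo_l$. Both equal $1$ for $\pi=\mathrm{id}$.

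**Lemma 1.** *For the sequence (2), $\beta(\mathbf{TD})\le2^{c(\pi)/2}$ and $\mu(\mathbf{WDH}^T)=2^{o(\pi)/2}$.*

*Proof.* Restrict a row of $\mathbf{TD}$ to a dyadic interval $I$ of length $2^l$. Up to a unimodular constant, it is the product of the signs from the remaining edges and a factor $\prod_{i<l}w_i^{x_i}$ with $|w_i|=1$. For $\mathbf W$, the weights $w_i$ are $\pm1$. Passing from $e_I$ to $\eta_I$ only negates $w_{l-1}$.

The sum over $I$ factors over the subpaths. Along one subpath, relabel the weights $w_1,w_2,\dots$. Let $S_k^\pm$ be the sum over the first $k$ digits, with $w_k$ replaced by $\pm w_k$. Then
$$S_0^\pm=1,\qquad S_{k+1}^\pm=S_k^+\pm w_{k+1}S_k^-.$$
Hence $|S_k^+|^2+|S_k^-|^2=2^{k+1}$, which proves the first claim.

For real weights, induction shows that both moduli are $2^{k/2}$ when $k$ is even, and that one vanishes when $k$ is odd. The normalized sum is therefore at most $2^{o_l/2}$. If all weights are $1$, then $S_k^+=2^{\lceil k/2\rceil}$ and equality holds. Some row of $\mathbf W$ produces these weights. □

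### 3.2. Wavelet Filters

We use the standard multiresolution setting [7, Chs. 5–6].

**Definition 1.** *A* wavelet filter *is a real polynomial $h(z)=\sum_{k<L}h_kz^k$, with $L$ even, such that $h(1)=\sqrt2$ and $|h(z)|^2+|h(-z)|^2=2$ on $|z|=1$, and whose scaling function $\varphi$ has orthonormal integer translates.*

Put $\Theta(\omega)=|h(e^{\mathrm i\omega})|^2/2$. The last condition says that
$$\sum_{r\in\mathbb Z}|\hat\varphi(\omega+2\pi r)|^2=1\ \text{ a.e.},\qquad |\hat\varphi(\omega)|^2=\prod_{i\ge1}\Theta(\omega/2^i).\tag{3}$$
With $g(z)=z^{L-1}h(-1/z)$, define
$$\varphi_j(z)=\prod_{i=0}^{j-1}h(z^{2^i}),\qquad \psi_j(z)=\varphi_{j-1}(z)\,g(z^{2^{j-1}}).$$
These are unit vectors supported in $[0,(L-1)2^j)$. The wavelet transform $\mathbf\Psi$ of depth $J\le n$ has as rows the $N$-periodized translates of $\psi_j$ by multiples of $2^j$, for $1\le j\le J$, and of $\varphi_J$ by multiples of $2^J$.

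Cut $f\in\{\varphi_j,\psi_j\}$ into its restrictions to at most $L-1$ dyadic intervals of length $2^j$, which we call *pieces*. A row of $\mathbf\Psi$ is the sum of the pieces of some $f$, each moved into $[0,N)$ by a multiple of $2^j$. We estimate inner products piece by piece, so periodization has no further effect.

Let $\Delta_l$ be the orthogonal projection onto the span of the $\eta_I$ with $|I|=2^{l+1}$. Define the transfer operator
$$(Pv)(\omega)=\Theta(\omega/2)v(\omega/2)+\Theta(\omega/2+\pi)v(\omega/2+\pi).$$
It is positive, and $P1=1$. With $Y(\omega)=\sin^2(\omega/2)$, put
$$\rho_k=\|P^kY\|_\infty,\qquad s(h)=\liminf_{k\to\infty}\frac{-\log_4\rho_k}{k}.$$
We call $s(h)$ the *regularity exponent* of $h$.

**Lemma 2.** *Let $h$ be a wavelet filter.*

*(a) For $f\in\{\varphi_j,\psi_j\}$ and $0\le l<j$, we have $\|\Delta_lf\|^2\le2\rho_{j-l-1}$.*

*(b) $s(h)>0$.*

*(c) For a Daubechies filter with $\nu\ge2$ vanishing moments, and any real spectral factor, $\rho_k\le(k+1)4^{-k}$.*

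*Proof.* (a) Let $\int$ denote the mean over a period. Cauchy–Schwarz on each interval gives
$$\|\Delta_lf\|^2\le\tfrac12\|f-f(\cdot+2^l)\|^2=2\int|f(e^{\mathrm i\omega})|^2\,Y(2^l\omega).$$
We have $|f(e^{\mathrm i\omega})|^2=B(2^{j-1}\omega)\prod_{i=0}^{j-2}2\Theta(2^i\omega)$, where $B$ is $|h|^2$ or $|g|^2$, so $B\ge0$ and $\int B=1$. Apply the identity
$$\int2\Theta(\omega)v(\omega)w(2\omega)=\int(Pv)\,w$$
$j-1$ times, the first $l$ times with $v=1$. The integral becomes $\int B\,P^{j-l-1}Y\le\rho_{j-l-1}$.

(b) Iteration gives
$$P^kY(\omega)=\sum_{-2^{k-1}\le r<2^{k-1}}Y\!\left(\frac{\omega+2\pi r}{2^k}\right)\prod_{i=1}^k\Theta\!\left(\frac{\omega+2\pi r}{2^i}\right).$$
The products sum to $1$. For fixed $r$, the product tends to $|\hat\varphi(\omega+2\pi r)|^2$ and the factor $Y$ tends to $0$. Since $0\le Y\le1$, (3) implies $P^kY\to0$ almost everywhere, and hence in $L^1$.

All these functions are trigonometric polynomials of degree less than $L$. Thus $P^k\to0$ on the finite-dimensional cyclic subspace generated by $Y$. The spectral radius there is less than $1$, so $\rho_k$ decays geometrically.

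(c) Here $\Theta=a_\nu(Y)$, where
$$a_\nu(t)=\gamma_\nu\int_t^1(v(1-v))^{\nu-1}dv,\qquad a_\nu(0)=1$$
[7, Ch. 6]. The difference $a_\nu-a_2$ vanishes at $1/2$ and $1$. Its derivative is $t(1-t)[6-\gamma_\nu(t(1-t))^{\nu-2}]$, and the bracket is nondecreasing on $[1/2,1]$. Hence $a_\nu\le a_2$ on that interval.

At $\omega/2$ and $\omega/2+\pi$, the function $Y$ takes values $t\ge1/2$ and $1-t$, in some order, with $4t(1-t)=Y(\omega)$. For $r=1,2$,
$$PY^r=a_\nu(t)t^r+(1-a_\nu(t))(1-t)^r.$$
This does not decrease when $a_\nu(t)$ is replaced by $a_2(t)=(1-t)^2(1+2t)$. The substitution gives
$$PY\le(Y+Y^2)/4,\qquad PY^2\le Y^2/4.$$
By positivity, $P^kY\le4^{-k}(Y+kY^2)$. □

### 3.3. Coherence Analysis for Daubechies Wavelets

**Theorem 1.** *Let $\mathbf\Psi$ be a Daubechies transform with $\nu\ge2$ vanishing moments and filter length $2\nu$, of any depth and with any real spectral factor. Every $N\times N$ matrix $\mathbf U$ satisfies*
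$$\mu(\mathbf{U\Psi}^T)\le7.3\sqrt{2\nu-1}\,\beta(\mathbf U).$$
*In particular, every Golay sequence (2) with $\pi=\mathrm{id}$ satisfies*
$$\mu(\mathbf{TD\Psi}^T)\le11\sqrt{2\nu-1},\qquad\mathbf T\in\{\mathbf F,\mathbf W\}.$$

*Proof.* Expand the pieces of $f\in\{\varphi_j,\psi_j\}$ in the vectors $e_I$ with $|I|=2^j$ and $\eta_I$ with $|I|\le2^j$. It suffices to bound the $\ell_1$ norm of the coefficients.

At most $8(L-1)$ coefficients have $|I|\ge2^{j-2}$, and their squares sum to at most $1$. For $k\ge3$, at most $(L-1)2^k$ coefficients have $|I|=2^{j-k}$. By Lemma 2, their squares sum to at most $2(k+1)4^{-k}$. Cauchy–Schwarz bounds the $\ell_1$ norm by $\sqrt{L-1}$ times
$$\sqrt8+\sum_{k\ge3}\sqrt{2(k+1)}\,2^{-k/2}\le\sqrt8+\sum_{i\ge0}(1+i/8)\,2^{-i/2}<7.3.$$
For the last claim, Lemma 1 gives $\beta(\mathbf{TD})\le\sqrt2$. □

By (1), any basis maximally incoherent with Haar is maximally incoherent with each Daubechies basis. This includes noiselets. By Lemma 1, the conclusion also holds for Golay sequences with bounded $c(\pi)$.

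### 3.4. Coherence Analysis for General Wavelets

The preceding proof loses a factor $2^{k/2}$ at relative scale $k$, which a rough wavelet cannot absorb. To remove this loss, we need cancellation among the Haar coefficients themselves. The next lemma shows that it suffices to obtain it on a small space of test vectors that is independent of the filter.

Fix $b\ge1$ and put $q=2^b$. For $v\in\mathbb R^{q^k}$ and integers $t,a\ge0$, define
$$v_{t,a}=\sum_{r<q^k}v(r)\,e_{I_r},$$
where the $I_r$ are the consecutive intervals of length $q^t$ that form $[aq^{t+k},(a+1)q^{t+k})$.

**Lemma 3.** *There are subspaces $V_k\subset\mathbb R^{q^k}$, depending only on $b$, of dimension $1\le\delta_k\le2^{o(k)}$, with the following property. Let $0<\sigma<1$, and let $u$ be a sequence on $x\ge0$ such that*
$$\beta(u)\le A,\qquad|\langle u,v_{t,a}\rangle|\le Aq^{\sigma k}\|v\|\quad(t,a\ge0,\ k\ge1,\ v\in V_k).\tag{4}$$
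*Then, for every wavelet filter $h$ and every row $\psi$ of its transform of any size and depth,*
$$|\langle u,\psi\rangle|\le q^2A\,C(h,\sigma),\qquad C(h,\sigma)=\sqrt L\Big(2^{L^2/2}+\sum_{m\ge1}2^{\sigma m}\sqrt{2\rho_{m-1}}\Big).$$
*The constant $C(h,\sigma)$ is finite when $\sigma<s(h)$.*

*Proof.* For $m\ge1$, put $\Lambda=\lfloor\sqrt m\rfloor$ and consider all polynomials
$$p_1(z)\,p_2(z^{2^{m-1}})\prod_{i=0}^{m-2}p_3(z^{2^i}),\tag{5}$$
where $p_1,p_2,p_3$ are real and of degree less than $\Lambda$. The last product is homogeneous of degree $m-1$ in the $\Lambda$ coefficients of $p_3$, so it involves at most $m^\Lambda$ monomials in them. The polynomials (5) therefore span a space of dimension at most $\Lambda^2m^\Lambda$.

Their degree is less than $\Lambda2^m$. Apply $\Delta_0$ to their coefficient sequences and cut the results into $\Lambda$ blocks of length $2^m$. These blocks span a space $U_m\subset\mathbb R^{2^m}$ with
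$$\dim U_m\le\Lambda^3m^\Lambda=2^{o(m)}.$$

Now let $f\in\{\varphi_j,\psi_j\}$, $L^2\le m\le j$ and $l=j-m$. Then $f(z)=\varphi_l(z)f'(z^{2^l})$ with $f'\in\{\varphi_m,\psi_m\}$. The sequence $(\langle f,e_I\rangle)_{|I|=2^l}$ is the convolution of $f'$ with $(\langle\varphi_l,e_I\rangle)_{|I|=2^l}$. The latter has length less than $L\le\Lambda$, so the convolution has the form (5). Thus each piece of $\Delta_lf$, expanded in the $e_I$ with $|I|=2^l$, has its coefficient vector in $U_m$.

To pass to base $q$, put $t=\lfloor l/b\rfloor$ and $k=\lceil(l+m)/b\rceil-t$, so that $m\le bk\le m+2b$. A moved piece of $\Delta_lf$ equals some $v_{t,a}$. Here $v$ comes from a vector of $U_m$ by repeating each entry $2^{l-bt}$ times, normalizing, and padding with zeros.

For given $k$, this isometry is determined by $l-bt$, by $m$, and by one of at most $q$ positions. So there are at most $b^2kq$ such maps. Let $V_k$ be the span of their images and one fixed nonzero vector. Then $\delta_k\le2^{o(k)}$.

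By (4), Cauchy–Schwarz over the pieces, and Lemma 2(a), the contribution of $\Delta_lf$ is at most
$$q^2A\,2^{\sigma m}\sqrt{2L\rho_{m-1}}.$$
After these terms are removed for all $L^2\le m\le j$, what remains is an orthogonal projection of $f$ onto at most $L2^{L^2}$ vectors $e_I$ of equal length. It contributes at most $A\sqrt L\,2^{L^2/2}$. □

Condition (4) must hold at infinitely many scales with one constant. The following lemma makes this possible.

**Lemma 4.** *Let $\xi_0,\xi_1,\dots$ be independent random variables, each with finitely many values. For $t\ge0$ and $k\ge1$, let $X_{t,k}\ge0$ depend only on $\xi_t,\dots,\xi_{t+k-1}$, with $\mathbb EX_{t,k}\le4^{-k}$. Then some choice of values gives $X_{t,k}\le2$ for all $t,k$.*

*Proof.* Define
$$\Gamma_r=\sum_{t\le r\le t+k}2^{t+k-r}\,\mathbb E[X_{t,k}\mid\xi_0,\dots,\xi_{r-1}].$$
Then $\Gamma_0\le1$. Average $\Gamma_{r+1}$ over $\xi_r$. Its terms with $t\le r$ contribute at most $\Gamma_r/2$. By independence, those with $t=r+1$ contribute at most $\sum_k2^k4^{-k}=1$. We can therefore choose $\xi_0,\xi_1,\dots$ successively so that $\Gamma_r\le2$ for all $r$. Finally, $X_{t,k}\le\Gamma_{t+k}$. □

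For Hadamard imaging we also need a moment estimate.

**Lemma 5.** *Let $R(x)=\sum_{i\le i'}c_{ii'}x_ix_{i'}$ have independent uniform coefficients in $\mathbb F_2$. For a real unit vector $v$ indexed by $\mathbb F_2^m$ and even $p\ge2$,*
$$\mathbb E\Big(\sum_xv(x)(-1)^{R(x)}\Big)^p\le2^{p^2/2}.$$

*Proof.* The moment is the sum of $\prod_rv(x^r)$ over those $m\times p$ binary matrices with columns $x^1,\dots,x^p$ whose rows span a self-orthogonal code in $\mathbb F_2^p$.

Every such code $\mathcal C$ lies in a self-dual code. Indeed, if $\dim\mathcal C<p/2$, then the linear form $w\mapsto w\cdot w$ has a nonzero zero on $\mathcal C^\perp/\mathcal C$, and we can enlarge $\mathcal C$. Counting generator matrices shows that there are at most $2^{p^2/2}$ self-dual codes.

Fix a self-dual code and an information set $S$, that is, $p/2$ coordinates onto which the code projects bijectively. Its complement is an information set of the dual code, which is the same code. So the matrices with all rows in the code are parametrized bijectively both by $(x^r)_{r\in S}$ and by $(x^r)_{r\notin S}$. Cauchy–Schwarz bounds their sum of $\prod_r|v(x^r)|$ by $\|v\|^p=1$. □

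**Theorem 2.** *There is an infinite sequence $d(x)=\pm1$ such that $\mu(\mathbf{WDH}^T)=\sqrt2$ for all $N$, and, for every wavelet filter $h$,*
$$\mu(\mathbf{WD\Psi}^T)\le C_h$$
*for all $N$ and all depths. Here $C_h<\infty$ depends only on $h$. No sign sequence has smaller Haar coherence.*

*Proof.* Take $b=2$. For bits $\xi_{i,r}$ to be chosen, define over $\mathbb F_2$
$$\tilde x_i=x_i+\sum_{r\ge2\lfloor i/2\rfloor+2}\xi_{i,r}x_r,\qquad Q_t=\sum_{t'\ge t}\tilde x_{2t'}\tilde x_{2t'+1},\qquad d=(-1)^{Q_0}.$$
These sums are finite for each $x$. The choice $\tilde x_{2t}=x_{2t}+x_{2t+2}$, $\tilde x_{2t+1}=x_{2t+1}$ gives the Rudin–Shapiro sequence. Each row of $\mathbf{WD}$ is an initial segment of some $u=(-1)^{Q_0+\lambda}$ with $\lambda$ linear.

*Step 1: dyadic sums, for any choice of bits.* We claim that, for $|I|=4^t$,
$$\langle u,e_I\rangle=(-1)^{Q_t+\lambda_t},\tag{6}$$
where $\lambda_t$ is affine in the digits $x_{2t},x_{2t+1},\dots$ that specify $I$.

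This holds for $t=0$. For the inductive step, write $\lambda_t=\alpha\tilde x_{2t}+\alpha'\tilde x_{2t+1}+\lambda'$, where $\lambda'$ involves only higher digits. Then sum over $\tilde x_{2t},\tilde x_{2t+1}$, using
$$\tfrac12\sum_{w,w'\in\mathbb F_2}(-1)^{ww'+\alpha w+\alpha'w'}=(-1)^{\alpha\alpha'}.$$

Every dyadic interval consists of one or two intervals covered by (6), and replacing $e_I$ by $\eta_I$ only changes $\lambda$. Hence $\beta(u)\le\sqrt2$. Conversely, for any sign sequence, a Haar vector of length two has inner product of modulus $\sqrt2$ with some row. This proves the Haar claims.

*Step 2: moments.* Let the bits be independent and uniform. Group them into $\xi_t=(\xi_{i,r}:i<2t,\ r\in\{2t,2t+1\})$.

Let $R_{t,k}$ be $Q_t$ with all digits of index at least $2(t+k)$ set to zero. Other values of those digits change it only by an affine function of the remaining $2k$ digits. By (6),
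$$|\langle u,v_{t,a}\rangle|\le Z_t(v):=\max_{\ell\text{ linear}}\Big|\sum_{w\in\mathbb F_2^{2k}}v(w)(-1)^{R_{t,k}(w)+\ell(w)}\Big|.$$
The variable $Z_t(v)$ depends only on the $\binom{2k}2-k$ bits $\xi_{i,r}$ with both indices in $[2t,2(t+k))$.

These bits can be recovered from the degree-two part of $R_{t,k}$. For $r\ge2t+2$, the coefficients of $x_{2t+1}x_r$ and $x_{2t}x_r$ are $\xi_{2t,r}$ and $\xi_{2t+1,r}$. We then subtract $\tilde x_{2t}\tilde x_{2t+1}$ and repeat.

Consequently, each degree-two part has probability at most $2^k$ times its uniform probability. Bounding the maximum over the $4^k$ linear forms by a sum, Lemma 5 gives
$$\mathbb EZ_t(v)^p\le8^k2^{p^2/2}\qquad(\|v\|=1,\ p\text{ even}).$$

*Step 3: selection.* Fix an orthonormal basis $\mathcal B_k$ of $V_k$, and put $p=2\lceil\sqrt k\rceil$. Apply Lemma 4 to
$$X_{t,k}=\frac1{32^k\delta_k2^{p^2/2}}\sum_{v\in\mathcal B_k}Z_t(v)^p.$$
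For the selected bits, and every $v\in V_k$,
$$|\langle u,v_{t,a}\rangle|\le\sqrt{\delta_k}\,(2\cdot32^k\delta_k)^{1/p}\,2^{p/2}\|v\|\le2^{o(k)}\|v\|,$$
uniformly in $t$, $a$ and $u$.

Thus the same sequence satisfies (4) for every $\sigma>0$, with $A$ depending only on $\sigma$. Given $h$, Lemma 2(b) lets us choose $0<\sigma<\min(1,s(h))$. Lemma 3 completes the proof. □

Identity (6) is special to Walsh functions. For the Fourier transform we replace it by a unitary recursion over a larger alphabet.

**Theorem 3.** *For every $0<\sigma<1$ there are an infinite sequence $d(x)=\pm1$ and a constant $A_\sigma$ such that the following hold for all $N$ and for both $\mathbf T=\mathbf F$ and $\mathbf T=\mathbf W$.*

*(a) The Type-II block DCT $\hat{\mathbf C}$ of any dyadic block length, including $N$, satisfies $\mu(\mathbf{TD}\hat{\mathbf C}^T)\le A_\sigma$.*

*(b) For every wavelet filter with $s(h)>\sigma$ and every depth,*
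$$\mu(\mathbf{TD\Psi}^T)\le A_\sigma C(h,\sigma)<\infty.$$

*In particular, for any finite collection of wavelet filters, one sequence gives bounded coherence with all of them and with the (block) DCT.*

*Proof.* Choose $b\ge2$ so that $4\sqrt b<q^\sigma$, where $q=2^b$. Let $y_0,y_1,\dots$ be the base-$q$ digits of $x$, regarded as vectors in $\mathbb F_2^b$. For sign functions $\epsilon_t:\mathbb F_2^b\to\{\pm1\}$ to be chosen, put
$$d(x)=\prod_{t\ge0}\epsilon_t(0)\,\epsilon_t(y_t)\,(-1)^{y_t\cdot y_{t+1}}.$$
All but finitely many factors equal $1$.

*Step 1: dyadic sums, for any choice of signs.* Let $u=d\chi$, where $\chi(x)=\prod_iw_i^{x_i}$ and $|w_i|=1$. This class contains the rows of $\mathbf{FD}$ and $\mathbf{WD}$. Write $\chi=\prod_t\chi_t(y_t)$ and $\alpha_t(y)=\epsilon_t(0)\epsilon_t(y)\chi_t(y)$. Define
$$\zeta_0\equiv1,\qquad\zeta_{t+1}(y')=q^{-1/2}\sum_y(-1)^{y\cdot y'}\alpha_t(y)\zeta_t(y).$$
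Each step is unitary, so $|\zeta_t(y)|\le\|\zeta_t\|=\sqrt q$. Summing over the lowest $t$ digits gives, for $|I|=q^t$,
$$\langle u,e_I\rangle=\zeta_t(y_t)\prod_{r\ge t}\alpha_r(y_r)(-1)^{y_r\cdot y_{r+1}}.\tag{7}$$

Any dyadic interval is a union of fewer than $q$ intervals of one length $q^t$. Also, $\eta_I$ is handled by negating one weight. Hence $\beta(u)\le q$.

A row of $\hat{\mathbf C}$ is $e_I$ or $\sqrt2\,e_I(x)\cos(\theta x+\theta')$. Multiplication by $e^{\pm\mathrm i\theta x}$ preserves the class of sequences $u$. This proves (a) with the bound $\sqrt2\,q$.

*Step 2: moments.* Let all values $\epsilon_t(y)$ be independent uniform signs. For $v\in\mathbb R^{q^k}$, indexed by $y=(y_t,\dots,y_{t+k-1})$, put
$$Z_t(v)=\sup_{\chi'}\Big|\sum_yv(y)\chi'(y)\prod_{r=t}^{t+k-1}\epsilon_r(y_r)\prod_{r=t}^{t+k-2}(-1)^{y_r\cdot y_{r+1}}\Big|.$$
Here $\chi'$ ranges over the Walsh functions of $y$ and the functions $z^{\sum_iy_{t+i}q^i}$ with $|z|=1$. This variable depends only on $\epsilon_t,\dots,\epsilon_{t+k-1}$.

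Split $v$ into at most $q^2$ restrictions $v'$ by fixing its first and last digits. On each restriction, the factors $\zeta_t(y_t)$ and $(-1)^{y_{t+k-1}\cdot y_{t+k}}$ in (7) are constant. So, when $\chi$ is a Fourier or Walsh function,
$$|\langle u,v_{t,a}\rangle|\le q^{5/2}\max_{v'}Z_t(v').\tag{8}$$

By Bernstein's inequality, the supremum on the unit circle of a polynomial of degree less than $q^k$ is at most twice its maximum over the $8q^k$-th roots of unity. Thus $Z_t(v')$ is at most twice a maximum over $9q^k$ fixed functions $\chi'$.

For fixed $\chi'$, the sum is multilinear in the $k$ independent vectors $\epsilon_r$, with coefficient norm $\|v'\|$. Khintchine's inequality
$$\Big\|\sum_ya_y\epsilon(y)\Big\|_{L^b}\le\sqrt b\,\|a\|,$$
iterated by Minkowski's inequality in $L^{b/2}$, bounds its $L^b$ norm by $b^{k/2}\|v'\|$. Therefore
$$\mathbb EZ_t(v')^b\le2^b\cdot9q^k\,b^{bk/2}\qquad(\|v'\|\le1).$$

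*Step 3: selection.* Sum $Z_t(v')^b$ over the at most $q^2\delta_k$ restrictions of the vectors in an orthonormal basis of $V_k$. Divide by $4^kq^2\delta_k$ times the preceding bound, and apply Lemma 4. The selected signs satisfy
$$Z_t(v')\le2\,(18\cdot4^kq^{k+2}\delta_k)^{1/b}\,b^{k/2}\le2\,(18q^2\delta_k)^{1/b}(4\sqrt b)^k.$$
By (8),
$$|\langle u,v_{t,a}\rangle|\le2^{o(k)}(4\sqrt b)^k\|v\|\qquad(v\in V_k),$$
uniformly in $t$, $a$ and the row. Since $4\sqrt b<q^\sigma$, condition (4) holds, and Lemma 3 proves (b). The last assertion follows from Lemma 2(b). □

The dependence of the sequence on $\sigma$ can be removed at an arbitrarily small cost in $N$.

**Corollary 1.** *Let $\tau(N)\to\infty$, however slowly. There are sign sequences $d_N$ of length $N$ such that, for both transforms, the coherence is $O(\tau(N))$ with the (block) DCT and $O_h(\tau(N))$ with the transform of every wavelet filter $h$.*

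*Proof.* Use Theorem 3 with $\sigma_N\to0$ so slowly that $A_{\sigma_N}\le\tau(N)$ for large $N$. For fixed $h$, the quantity $C(h,\sigma)$ is nondecreasing in $\sigma$ and finite for small $\sigma$. □

**Connections with existing work.** The closest results are those of [1, 2], which build on the DCT and Fourier bounds of [8, 9]. Noiselets are perfectly incoherent with Haar [10], and numerical Daubechies coherences for them appear in [11]. We know of no earlier proof of Theorems 1–3.

Several ingredients are borrowed.

- Comparing wavelet and Haar expansions is a discrete form of the wavelet description of Besov spaces [12]. The transfer operator is the usual tool for orthonormality and regularity [7].
- Lemma 1 uses the restriction of variables familiar from [13]. Large peaks in subsequences of Golay sequences were observed in [14].
- The change of digits in Theorem 2 is a linear scrambling in the sense of [15].
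- Lemma 5 is an elementary counterpart of the moment formula for stabilizer states [16].
- Rudin–Shapiro sequences based on larger Hadamard matrices, and their square-root exponential sums, are classical [17, 18].
- Lemma 4 is a conditional-expectation substitute for the Lovász local lemma [19].

## 4. COUNTEREXAMPLES

### 4.1. Other Digit Orders

Let $n$ be even and $\lambda=0$. Let the path $\pi$ alternate between vertices below $n/2$ and vertices at least $n/2$. Then $o_{n/2}=n/2$, and Lemma 1 gives
$$\mu(\mathbf{WDH}^T)=N^{1/4}.$$
The sequence $d$ is the zeroth row of both $\mathbf{FD}$ and $\mathbf{WD}$, and it is constant on $[0,\sqrt N)$. Hence the block DCT of length $\sqrt N$ has coherence at least $N^{1/4}$ with both. By (1), $\mu(\mathbf{FDH}^T)\ge N^{1/4}/(1+\sqrt2)$.

This answers the question in [1] about arbitrary Golay sequences in the negative. It also shows that the block DCT bound quoted in [2, Lemma IV.2] needs a restriction on $\pi$.

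### 4.2. A Four-Tap Wavelet

The next result explains why Theorems 2 and 3 need new sequences.

**Proposition 1.** *The polynomial $h(z)=(15+3z-2z^2+10z^3)/(13\sqrt2)$ is a wavelet filter. For its transform of full depth and the Rudin–Shapiro sequence,*
$$\mu(\mathbf{TD\Psi}^T)\ge cN^{1/40}\qquad(N\ge8,\ \mathbf T\in\{\mathbf F,\mathbf W\}),$$
*where $c>0$ is absolute.*

*Proof.* The algebraic conditions of Definition 1 are immediate. Since $13\sqrt2\,h=(1+z)(15-12z+10z^2)$, the only zero on the unit circle is $-1$. Absence of zeros for $|\omega|\le\pi/2$ implies (3) [7, Sec. 6.3].

Let $(\mathbf a_j,\mathbf b_j)$ be the Rudin–Shapiro pair of length $2^j$. It is generated from $(1,1)$ by the concatenation rule $(\mathbf a,\mathbf b)\mapsto(\mathbf a|\mathbf b,\ \mathbf a|{-\mathbf b})$. For $i=0,1,2$, let $p_j(i)$ and $p'_j(i)$ be the inner products of $\mathbf a_j$ and $\mathbf b_j$ with the $i$th piece of $\varphi_j$. Put $v_j=(p_j,p'_j)$.

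The relation $\varphi_{j+1}(z)=\varphi_j(z)h(z^{2^j})$ gives $v_{j+1}=\mathbf Gv_j$, where $v_0=(1,0,0,1,0,0)$ and
$$\mathbf G=\frac1{13\sqrt2}\begin{pmatrix}B_0&B_1\\B_0&-B_1\end{pmatrix},\qquad
B_0=\begin{pmatrix}15&0&0\\-2&3&15\\0&10&-2\end{pmatrix},\qquad
B_1=\begin{pmatrix}3&15&0\\10&-2&3\\0&0&10\end{pmatrix}.$$

All columns of $B_0$ and $B_1$ sum to $13$. So $\mathbf G$ acts as an involution on the pair of sums $(\sum p,\sum p')$. The four-dimensional space $E$ on which both sums vanish is invariant, and it contains $w=v_2-v_0$. This vector is rational and nonzero, with first entry $126/338-1$.

In the basis $(1,-1,0),(0,1,-1)$ of the zero-sum plane, $B_0$ and $B_1$ become
$$\begin{pmatrix}15&0\\10&-12\end{pmatrix},\qquad\begin{pmatrix}-12&15\\0&10\end{pmatrix}.$$
The characteristic polynomial of $13\sqrt2\,\mathbf G$ on $E$ is therefore
$$t^4-5t^3-144t^2+1440t+86400.$$
Its resolvent cubic, whose roots are the three numbers of the form $t_1t_2+t_3t_4$, is
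$$S^3+144S^2-352800S-54000000.$$
The quartic has no root modulo $7$, and the cubic has none modulo $11$. Hence the quartic is irreducible over $\mathbb Q$. It follows that $w$ is a cyclic vector, with a nonzero component along every eigenvector in $E$.

The cubic is negative at $597$, so it has a real root $S>597$. The corresponding products $t_1t_2$ and $t_3t_4$ solve $X^2-SX+86400=0$. The left side is negative at $X=350$, so one product exceeds $350$. Thus $\mathbf G$ has an eigenvalue on $E$ of modulus greater than $\sqrt{350/338}>2^{1/40}$. Since $\mathbf G^jw=(\mathbf G^2-\mathbf I)v_j$, we obtain
$$\|v_j\|\ge c_12^{j/40}.$$

Take $j=n-3$. The $r$th block of $d$ of length $2^j$ is $d(r)\mathbf a_j$ for even $r$ and $d(r)\mathbf b_j$ for odd $r$. The first eight signs of $d$ are $+,+,+,-,+,+,-,+$. Consider the inner products $\langle d,\varphi_j(\cdot-2^jr)\rangle$.

- For $r=0,2,4$, they apply the sign patterns $(+,+,+)$, $(+,-,+)$, $(+,+,-)$ to $(p_j(0),p'_j(1),p_j(2))$.
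- For $r=1,3,5$, they apply the patterns $(+,+,-)$, $(-,+,+)$, $(+,-,+)$ to $(p'_j(0),p_j(1),p'_j(2))$.

Both systems are invertible, so one of the six has modulus at least $c_2\|v_j\|$. These translates of $\varphi_j$ are unit vectors in the span of the eight coarsest rows of $\mathbf\Psi$. One of those rows therefore has inner product with $d$ of modulus at least $c_2\|v_j\|/\sqrt8$. Since $d$ is a row of both $\mathbf{FD}$ and $\mathbf{WD}$, the claim follows. □

## 5. CONCLUSIONS

Naturally ordered Golay sequences are maximally incoherent modulations for every Daubechies basis, but the Rudin–Shapiro sequence fails for a four-tap wavelet. Suitably selected generalizations cover every compactly supported orthonormal multiresolution wavelet. For Hadamard imaging, one sequence serves all of these wavelets and keeps the optimal Haar constant.

We have not proved that one sequence gives bounded Fourier coherence with all wavelets simultaneously. Theorem 3 and Corollary 1 are our results in that direction. Theorem 2 makes no claim about the DCT, and the constants in Theorems 2 and 3 are not optimized. Closed-form sequences with the same properties would be useful in practice.
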